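# The exact exponential rate of approximation for radial function manifolds with free centers in dimension $d\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal R_m$ be the set of sums of $m$ radial functions, with arbitrary profiles and arbitrary centers in $\mathbb R^d$, restricted to the unit ball. For $d\ge3$ we prove that the least $m$ for which the closure of $\mathcal R_m$ contains all polynomials of degree $n$ is $\kappa_d n^{d-1}/(d-1)!+O(n^{d-2})$. The constant $\kappa_d<1$ is explicit, and $\kappa_3=1/2$. The corresponding constant is $1$ for ridge functions and $2$ for exact representation by radial functions. For $d\ge 3$ we also find the exact logarithmic asymptotics of the error on classes defined by a polynomial approximation rate $e^{-\varphi(n)}$, where $\varphi$ is nondecreasing and regularly varying with positive index. On these classes radial functions outperform ridge functions by a power of the error. For analytic classes in three variables the power is $\sqrt2$.

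**Keywords** radial function, ridge function, rate of approximation, analytic class, Waring problem

**MSC(2020):** 41A25, 41A30, 41A63

## 1 Introduction

The radial function manifold $\mathcal R_m$ and the ridge function manifold $\mathcal M_m$ consist, respectively, of the functions
$$\sum_{l=1}^m g_l(|x-a_l|^2),\quad a_l\in\mathbb R^d,\qquad\text{and}\qquad \sum_{l=1}^m g_l(\omega_l\cdot x),\quad |\omega_l|=1,$$
where the univariate profiles $g_l$ are arbitrary. A radial basis function network with $m$ units belongs to $\mathcal R_m$, and a perceptron with one hidden layer of $m$ units belongs to $\mathcal M_m$. The two manifolds therefore set the limits of these architectures for all activation functions at once.

Their orders of approximation on Sobolev classes have been studied in several papers. Maiorov [7] found the order $m^{-r/(d-1)}$ for ridge functions in $L^2$. Other metrics are treated in [3, 5], and [11] gives the general theory. In [8], Maiorov obtained the same order for radial functions; for a fixed activation function, see [9]. Lin, Cao and Xu [6] compared the two manifolds on $W_p^r$, with centers on the unit sphere, and concluded that they have the same rate.

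The upper bounds in [6, 8] come from polynomials. It is classical that $\mathcal M_m$ contains all polynomials of degree $n$ when $m\ge\binom{n+d-1}{d-1}$. Maiorov [8] showed that $\mathcal R_m$ contains them when $m\ge c_1n^{d-1}$ and fails to do so when $m<c_2n^{d-1}$. The gap between these constants does not affect a power rate. For analytic functions, however, the constant enters the exponent, and these results do not say which manifold is better. This leads to the question: up to what degree can $m$ radial functions replace polynomials, and is that degree the same as for ridge functions?

We answer this question asymptotically for $d\ge3$ and free centers. Measured in units of $n^{d-1}/(d-1)!$, the number of terms needed is $1$ for ridge functions, $2$ for exact representation by radial functions, and $\kappa_d<1$ for arbitrarily accurate approximation by radial functions. If the number of terms falls short of the last threshold by a fixed proportion, then some normalized polynomial of degree $n$ has distance at least $n^{-C}$ from $\mathcal R_m$. This determines the exponential rate of $\mathcal R_m$ on classes of analytic and Gevrey type, and that rate is strictly better than the rate of $\mathcal M_m$.

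Several ideas come from other subjects. Counting Taylor coefficients of superpositions is classical [14]. The study of relations $\sum g_l(\rho_l(x))=0$ by differentiation and through their symmetries belongs to web geometry [10]. The stabilization argument in Section 4 adapts one used for secant varieties by Ådlandsvik [1] and by Taveira Blomenhofer and Casarotti [13]. The main additional ingredients are a sharp rank inequality (Lemma 2) and a polynomially bounded projector adapted to radial functions with all centers (Lemma 3).

Section 2 contains the auxiliary results. The theorems are stated in Section 3 and proved in Section 4.

## 2 Preliminaries

Throughout, $d\ge2$. We write $\mathbb B^d$ for the unit ball, $\mathbb S^{d-1}$ for the unit sphere, and $\|\cdot\|_q$ for the norm of $L^q(\mathbb B^d)$. Put
$$E(f,U)_q:=\inf_{u\in U}\|f-u\|_q,\qquad E(W,U)_q:=\sup_{f\in W}E(f,U)_q .$$
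Each radial or ridge summand is only assumed to be locally integrable on $\mathbb R^d$, and sums are restricted to $\mathbb B^d$. For a finite set $A$, let $\mathcal R(A)$ be the linear space of sums of radial functions with centers in $A$. Constants $C$, and those in $O(\cdot)$, depend only on $d$ unless stated otherwise.

Let $\mathcal P_n$ be the space of polynomials of degree at most $n$, and $\mathcal H_\ell$ the space of homogeneous harmonic polynomials of degree $\ell$. Then (see [12])
$$\mathcal P_n=\bigoplus_{(\ell,i)\in I_n}|x|^{2i}\mathcal H_\ell,\qquad I_n:=\{(\ell,i)\in\mathbb Z_+^2:\ \ell+2i\le n\}.\tag{1}$$
The summands are irreducible and pairwise nonisomorphic under the group generated by $O(d)$ and the dilations. The sequence $\dim\mathcal H_\ell$ is nondecreasing, and
$$h_n:=\sum_{\ell\le n}\dim\mathcal H_\ell=\binom{n+d-1}{d-1}+\binom{n+d-2}{d-1}.$$
We set $h_n=0$ for $n<0$. For $0\le\rho\le n+1$, define
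$$\tau_{n,\rho}:=\sum_{(\ell,i)\in I_n,\ \ell+i>n-\rho}\dim\mathcal H_\ell=\sum_{j=1}^{\rho}\bigl(h_{n+1-j}-h_{n+1-2j}\bigr).\tag{2}$$
The second equality follows by grouping the pairs with $\ell+i=n+1-j$.

We use Markov's inequality in Kellogg's form [4]: on the Euclidean unit ball of any dimension, a real polynomial $F$ of degree at most $s$ satisfies $\max|\nabla F|\le s^2\max|F|$. Hence $|F|\ge\frac12\max|F|$ at all points of the ball within distance $1/(2s^2)$ of a maximum point of $|F|$. In particular,
$$\|P\|_\infty^2\le n^C\int_{\mathbb B^d}|P(x)|^2(1-|x|^2)^{d+3}dx\le n^C\|P\|_2^2,\qquad P\in\mathcal P_{2n+2},\ n\ge2.\tag{3}$$
This also holds for complex coefficients.

Let $T_n$ denote the Taylor polynomial of degree $n$ at the origin, and put
$$t_a(x):=2a\cdot x-|x|^2=|a|^2-|x-a|^2,\qquad \mathcal E_a:=\operatorname{span}\{T_nt_a^j:\ 0\le j\le n\}.$$
For $a\neq0$ we have $\dim\mathcal E_a=n+1$. Finally, let $Z_\ell(a,x):=\sum_YY(a)Y(x)$, where $Y$ runs through a basis of $\mathcal H_\ell$ that is orthonormal on $\mathbb S^{d-1}$. The polynomial $Z_\ell(a,\cdot)$ is nonzero when $a\ne0$.

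The first lemma locates the powers of $t_a$ in the decomposition (1).

**Lemma 1.** *There are nonzero constants $c_{j,\ell,i}$ such that*
$$t_a^j(x)=\sum_{\ell+i\le j\le\ell+2i}c_{j,\ell,i}\,|a|^{2(j-\ell-i)}\,|x|^{2i}Z_\ell(a,x).$$

*Proof.* For $j\le w\le2j$, the homogeneous part of degree $w$ of $t_a^j$ is a nonzero constant times $(a\cdot x)^{2j-w}|x|^{2(w-j)}$, and there are no other parts. The Funk–Hecke and Rodrigues formulas give
$$(a\cdot x)^k=\sum_{\ell\le k,\ k-\ell\text{ even}}b_{k,\ell}\,(|a||x|)^{k-\ell}Z_\ell(a,x),\qquad b_{k,\ell}>0.$$
Substitute $k=2j-w$ and write $w=\ell+2i$. □

The next lemma shows that a projection of small rank on $\mathcal E_a$ can involve only a small part of (1).

**Lemma 2.** *Let $a\ne0$ and $\Lambda\subset I_n$. Let $\rho$ be the dimension of the image of $\mathcal E_a$ under the projection onto the summands of (1) indexed by $\Lambda$. Then*
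$$\sum_{(\ell,i)\in\Lambda}\dim\mathcal H_\ell\le\tau_{n,\rho}.$$

*Proof.* Let $v_{\ell,i}\in\mathbb R^{n+1}$ list the coefficients of $|x|^{2i}Z_\ell(a,x)$ in $t_a^0,\dots,t_a^n$. By Lemma 1, its support is exactly the interval $[\ell+i,\ell+2i]$. The space $V:=\operatorname{span}\{v_{\ell,i}:(\ell,i)\in\Lambda\}$ has dimension $\rho$. Let $V_p$ consist of the vectors in $V$ supported in $[p,n]$.

Suppose that $\Lambda_p:=\{(\ell,i)\in\Lambda:\ell+i=p\}$ is nonempty, and put $j:=\dim V_p$. Then $1\le j\le\rho$ and $p\le n+1-j$. Since $V_p\ne V_{p+1}$, different such $p$ give different $j$.

The vectors indexed by $\Lambda_p$ lie in $V_p$. They are independent because their supports have different right endpoints. Thus $\Lambda_p$ has at most $j$ elements, whose indices $\ell$ are distinct and at most $n+1-j$. By the monotonicity of $\dim\mathcal H_\ell$,
$$\sum_{(\ell,i)\in\Lambda_p}\dim\mathcal H_\ell\le h_{n+1-j}-h_{n+1-2j}.$$
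Sum over $p$ and use (2). □

To pass from norms on the ball to Taylor polynomials, put
$$\phi_n(x):=(1-|x|^2)_+^{n+1},\qquad L_nf:=T_n(\phi_n*f).$$
Since $\phi_n\in C^n(\mathbb R^d)$ vanishes outside $\mathbb B^d$, the polynomial $L_nf$ depends only on $f|_{\mathbb B^d}$, and $L_n$ is bounded on $L^1(\mathbb B^d)$. On $\mathcal P_n$ it multiplies the leading homogeneous part by $\int\phi_n>0$, so it is invertible there. Hence
$$\Pi_n:=(L_n|_{\mathcal P_n})^{-1}L_n$$
is a projector onto $\mathcal P_n$, and $f-\Pi_nf$ is orthogonal to all derivatives of $\phi_n$ of order at most $n$.

**Lemma 3.** (i) *If $u$ is radial with center $a$, then $L_nu\in\mathcal E_a$. If $u$ is a ridge function with direction $\omega$, then $L_nu$ is a polynomial in $\omega\cdot x$.*

(ii) *For $n\ge2$ and $f\in L^1(\mathbb B^d)$, we have $\|\Pi_nf\|_\infty\le n^C\|f\|_1$.*

*Proof.* (i) The function $\phi_n*u$ is of class $C^n$ and is radial with center $a$. If $a\ne0$, it is a $C^n$ function of $t_a$ near the origin. If $a=0$, its Taylor polynomial is $O(d)$-invariant, and so is a polynomial in $t_0=-|x|^2$. In the ridge case, $\phi_n*u$ is again a function of $\omega\cdot x$.

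(ii) We may assume that $n$ is large. Put
$$P:=\Pi_nf,\qquad\psi(x):=P(x)(1-|x|^2)_+^{d+3},$$
and write $\hat\psi(\xi)=\int\psi(x)e^{-ix\cdot\xi}dx$. Let $G:=T_n(\hat\psi/\hat\phi_n)$ and $\mu:=G(-i\partial)\phi_n$. Then $\hat\mu=G\hat\phi_n=\hat\psi+O(|\xi|^{n+1})$, so $\mu$ and $\psi$ have the same moments up to order $n$. Therefore
$$\int P\psi=\int P\mu=\int f\mu .$$
The function $\mu$ vanishes outside the ball and is a polynomial of degree at most $2n+2$ inside it. Applying (3) to $P$ and to $\mu$ gives $\|P\|_\infty^2\le n^C\|f\|_1\|\mu\|_2$. It remains to prove
$$\|\mu\|_2\le n^C\|P\|_\infty.\tag{4}$$

Fix $\omega\in\mathbb S^{d-1}$ and let $\Psi(z):=\hat\psi(z\omega)$ for $z\in\mathbb C$. Integration by parts and Markov's inequality yield
$$|\Psi(z)|\le n^C\|P\|_\infty(1+|z|)^{-d-3}e^{|\operatorname{Im}z|}.\tag{5}$$
With $\beta:=n+1+d/2$, the function $\hat\phi_n(z\omega)$ is a constant multiple of $z^{-\beta}J_\beta(z)$; see [12]. The facts about the Bessel function $J_\beta$ used below are in [15]. The entire function
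$$F(z):=z^{n+1}\bigl(z^{-\beta}J_\beta(z)\bigr)$$
has a zero of order $n+1$ at the origin. Its other zeros $\pm z_k$, $k\geq1$, are real and simple, with $z_k>\max\{\beta,k\pi\}$.

By the definition of $G$, the principal part of $\Psi/F$ at the origin is $\hat\mu(z\omega)/F(z)$. For fixed $n$, Hankel's asymptotic formula gives $|F(z)|\ge c\,|z|^{-(d+1)/2}e^{|\operatorname{Im}z|}$ on the circles $|z|=(k+\beta/2+1/4)\pi$ with $k$ large. By (5), $\Psi/F$ tends to zero uniformly on these circles. The residue theorem now gives
$$\hat\mu(z\omega)=\Psi(z)-\sum_{\zeta=\pm z_k}\frac{\Psi(\zeta)}{F'(\zeta)}\,\frac{F(z)}{z-\zeta}.\tag{6}$$

We estimate the series uniformly in $n$. By Bessel's equation, the derivative of $z^2J_\beta'(z)^2+(z^2-\beta^2)J_\beta(z)^2$ is $2zJ_\beta(z)^2\ge0$ for $z>0$. Since $\beta^{2/3}J_\beta'(\beta)$ has a positive limit as $\beta\to\infty$, we obtain for large $n$
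$$z_k|J_\beta'(z_k)|\ge\beta J_\beta'(\beta)\ge1 .$$
Thus $|F'(\pm z_k)|\ge z_k^{-1-d/2}$, and (5) implies
$$\sum_\zeta|\Psi(\zeta)/F'(\zeta)|\le n^C\|P\|_\infty.$$

On $(0,\infty)$ we have $|J_\beta|\le1$ and $|J_\beta'|\le1$, so $|J_\beta(z)|\le\min\{1,z,|z-\zeta|\}$. Consequently
$$\int_0^\infty\Bigl|\frac{F(z)}{z-\zeta}\Bigr|^2z^{d-1}dz=\int_0^\infty\frac{J_\beta(z)^2}{z(z-\zeta)^2}\,dz\le C.$$
The norm of (6) in $L^2((0,\infty),z^{d-1}dz)$ is therefore at most $n^C\|P\|_\infty$, uniformly in $\omega$. Plancherel's theorem gives (4). □

The following lemma is a quantitative form of parameter counting.

**Lemma 4.** *Let $D:=\dim\mathcal P_n$ and $K<D$. Suppose that $X\subset\mathcal P_n$ is closed under scalar multiplication and lies in the image of a polynomial map $\Theta:\mathbb R^K\to\mathcal P_n$ of degree at most $n+1$. Then there is $P\in\mathcal P_n$ with*
$$\|P\|_2\le1,\qquad E(P,X)_2\ge s^{-2},\qquad\text{where } s:=\bigl\lceil (D(n+2))^{D/(D-K)}\bigr\rceil .$$

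*Proof.* The polynomials $F$ of degree at most $s$ on the vector space $\mathcal P_n$ form a space of dimension $\binom{s+D}{D}>(s/D)^D$. The compositions $F\circ\Theta$ lie in a space of dimension at most $((n+2)s)^K\le(s/D)^D$. Hence some $F\ne0$ vanishes on $X$.

Normalize $F$ so that the maximum of $|F|$ on the ball $\{\|\cdot\|_2\le1\}$ is $1$, and let $P$ be a maximum point. For $Q\in X$, the nearest point $Q'$ of that ball is a multiple of $Q$, so $F(Q')=0$. Markov's inequality gives $1\le s^2\|P-Q'\|_2\le s^2\|P-Q\|_2$. □

The last lemma shows that nonpolynomial profiles do not help in exact representation.

**Lemma 5.** *Let $A=\{a_1,\dots,a_m\}$ consist of distinct points. Every polynomial in $\mathcal R(A)$ has the form $\sum_lg_l(|x-a_l|^2)$ with polynomials $g_l$. The tuples of polynomials $(g_l)$ for which this sum is zero form a finite-dimensional space.*

*Proof.* Write $\rho_l:=|x-a_l|^2$. Choose an open ball $\Omega$, with closure in the interior of $\mathbb B^d$, that contains no center and meets no line through two centers. Fix $n$. Let $\mathcal V$ be the space of tuples $(g_l\circ\rho_l)_{l\le m}$ on $\Omega$, with $g_l$ smooth, whose sum belongs to $\mathcal P_n$.

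Put $k:=\max\{m,n+1\}$ and differentiate the sum $k$ times in a direction $\xi$. This expresses
$$\sum_l g_l^{(k)}(\rho_l(x))\,\bigl(2(x-a_l)\cdot\xi\bigr)^k$$
linearly in terms of lower derivatives of the $g_l$. For $x\in\Omega$ the linear forms $(x-a_l)\cdot\xi$ are pairwise nonproportional. Their $k$th powers are therefore independent, and we can solve for each $g_l^{(k)}\circ\rho_l$. Thus the vector $Y=(g_l^{(j)}\circ\rho_l)_{l\le m,\,j<k}$ satisfies a fixed linear system $\partial_iY=C_i(x)Y$ with smooth coefficients. It follows that $\dim\mathcal V\le mk$, which proves the second assertion.

Suppose that locally integrable radial functions $u_l$ have their sum in $\mathcal P_n$ on $\mathbb B^d$. Their convolutions with a radial mollifier of small support form an element of $\mathcal V$. Since $\mathcal V$ is finite-dimensional, $(u_l|_\Omega)$ itself belongs to $\mathcal V$.

The Laplacian acts componentwise on $\mathcal V$, and its characteristic polynomial annihilates $\mathcal V$. As $\Delta(g\circ\rho_l)=(4tg''(t)+2dg'(t))|_{t=\rho_l}$, each profile satisfies a linear differential equation with analytic coefficients and no singular point in $(0,\infty)$. So each component $v_l$ of a tuple in $\mathcal V$ extends to a radial real-analytic function on $\mathbb R^d\setminus\{a_l\}$. The sum remains a polynomial on the connected set $\mathbb R^d\setminus A$. Hence $v_l$ is analytic at $a_l$ as well, and near that point it is a power series in $\rho_l$.

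Suppose that $\Delta$ has an eigenvalue $\lambda^2\ne0$ on the complexification of $\mathcal V$. A radial eigenfunction that is analytic at its center is unique up to a factor, so an eigenvector has components
$$v_l(x)=c_l\int_{\mathbb S^{d-1}}e^{\lambda\omega\cdot(x-a_l)}d\omega .$$
Their sum is a polynomial eigenfunction with nonzero eigenvalue, and therefore vanishes. Differentiating at $x=0$ shows that all moments of $\sum_lc_le^{-\lambda\omega\cdot a_l}$ on the sphere vanish, so this function is zero.

Choose a plane through the origin onto which the $a_l$ have distinct projections $w_l$, and identify it with $\mathbb C$. Then
$$\sum_lc_l\exp\bigl(-\lambda(\bar w_l\zeta+w_l/\zeta)/2\bigr)=0$$
for $|\zeta|=1$, and hence for all $\zeta\neq0$. Let $\zeta\to\infty$ along a ray on which the numbers $\operatorname{Re}(\lambda\bar w_l\zeta)$ are distinct. Comparing growth rates gives $c_l=0$ for all $l$, a contradiction.

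Thus $\Delta$ is nilpotent on $\mathcal V$. Since $\Delta\rho_l^j=2j(2j+d-2)\rho_l^{j-1}$, the power series of every component terminates. □

## 3 Main results

Define
$$k_d(t):=\frac{1-2(1-t)_+^d+(1-2t)_+^d}{d\,t},\qquad \kappa_d:=\max_{t>0}k_d(t).$$
We have $k_d(0+)=0$, and $k_d(t)=1/(d\,t)$ for $t\ge1$. So the maximum is attained at some $t_d\in(0,1]$. Since $k_d(t)\le(1-(1-t)_+^d)/(d\,t)<1$, we have $0<\kappa_d<1$. For example, $\kappa_3=1/2$ and $\kappa_4\approx0.466$.

Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing and regularly varying with index $\sigma>0$. That is, $\varphi(\lambda t)/\varphi(t)\to\lambda^\sigma$ as $t\to\infty$, for every $\lambda>0$. Put
$$\mathcal A^\varphi:=\bigl\{f\in C(\overline{\mathbb B^d}):\ E(f,\mathcal P_n)_\infty\le e^{-\varphi(n)}\text{ for all }n\ge0\bigr\}.$$
The choice $\varphi(t)=ct$ gives classes of analytic functions. The choices $ct^\sigma$ with $\sigma<1$, and $ct\log(1+t)$, give classes of Gevrey type and of entire functions of finite order.

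Our first result gives the rates of both manifolds on these classes.

**Theorem 1.** *Let $d\ge3$, $1\le q\le\infty$, and let $\varphi$ be as above. Put $n_m:=((d-1)!\,m)^{1/(d-1)}$. As $m\to\infty$,*
$$\log E(\mathcal A^\varphi,\mathcal R_m)_q=-\bigl(\kappa_d^{-\sigma/(d-1)}+o(1)\bigr)\varphi(n_m),$$
$$\log E(\mathcal A^\varphi,\mathcal M_m)_q=-(1+o(1))\,\varphi(n_m).$$

For instance, if $d=3$ and $\varphi(t)=ct$, the radial error is $e^{-(2c+o(1))\sqrt m}$, while the ridge error is $e^{-(\sqrt2c+o(1))\sqrt m}$.

The second result is the comparison with polynomials on which Theorem 1 rests.

**Theorem 2.** *Let $d\ge3$ and $1\le q\le\infty$.*

(i) *For $n\geq 2$, let $\overline m(n)$ be the least $m$ such that $E(P,\mathcal R_m)_q=0$ for all $P\in\mathcal P_n$. Then*
$$\max_{1\le\rho\le n+1}\frac{\tau_{n,\rho}}{\rho+d}\ \le\ \overline m(n)\ \le\ \max_{1\le\rho\le n+1}\frac{\tau_{n,\rho}}{\rho}+n+1,\tag{7}$$
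*and consequently*
$$\overline m(n)=\kappa_d\frac{n^{d-1}}{(d-1)!}+O(n^{d-2}).$$
*For $m\ge\overline m(n)$, every $f\in L^q(\mathbb B^d)$ satisfies $E(f,\mathcal R_m)_q\le E(f,\mathcal P_n)_q$.*

(ii) *For each $0<\varepsilon<1$ there is $C=C(d,\varepsilon)$ with the following property. If $n$ is sufficiently large and $m\le(1-\varepsilon)\kappa_dn^{d-1}/(d-1)!$, then some $P\in\mathcal P_n$ satisfies*
$$\|P\|_\infty\le1,\qquad E(P,\mathcal R_m)_1\ge n^{-C}.$$
*The same statement holds for $\mathcal M_m$ with $\kappa_d$ replaced by $1$.*

The third result shows that exact representation has a different threshold, namely $h_n=(2+o(1))n^{d-1}/(d-1)!$.

**Theorem 3.** *Let $d\ge2$ and $n\geq1$.*

(i) *For every set $A$ of $m$ distinct points, the harmonic polynomials in $\mathcal R(A)$ form a space of dimension exactly $m$. The least cardinality of a set $A$ with $\mathcal P_n\subset\mathcal R(A)$ is $h_n$, and it is attained by a subset of $\mathbb S^{d-1}$.*

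(ii) *If $m\le(1-Cn^{-1/2})h_n$, with a suitable $C=C(d)$, then $\mathcal P_n\cap\mathcal R_m$ has Lebesgue measure zero in $\mathcal P_n$.*

**Remark 1.** By Theorem 3, the number $\binom{n+d-1}{d-1}$ of centers in [6, Lemma 2] must be replaced by $h_n$. This does not change the orders of the upper bounds derived from that lemma.

**Remark 2.** Let $d=3$, let $n$ be large, and let $(1/4+\varepsilon)n^2\le m\le(1-\varepsilon)n^2$. Then every polynomial of degree $n$ is a uniform limit of elements of $\mathcal R_m$, but almost none belongs to $\mathcal R_m$. So almost none has a best approximation from $\mathcal R_m$.

**Remark 3.** The centers in our approximants tend to infinity, and no bound is imposed on the profiles. The upper estimates of Theorems 1 and 2 are not claimed for centers confined to the sphere. For $d=2$, the proofs of (7) and Theorem 2(ii) remain valid, with $\kappa_2=2-\sqrt2$. The term $n+1$ in (7) is then of the main order, so the sharp constant in the plane is left open.

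## 4 Proofs of the main results

*Proof of Theorem 2.* Put $\nu:=\max_{1\le\rho\le n+1}\tau_{n,\rho}/\rho$. We first show that there are $M\le\nu+n+1$ points with
$$\mathcal E_{a_1}+\dots+\mathcal E_{a_M}=\mathcal P_n.\tag{8}$$

Call a tuple of points generic if all its coordinates are algebraically independent over $\mathbb Q$. The generators of $\mathcal E_a$ have coefficients that are integer polynomials in $a$. Hence the dimension of a sum of $N$ such spaces is the same for all generic $N$-tuples. It follows that
$$e_N:=\dim\bigl(\mathcal E_a\cap(\mathcal E_{a_1}+\dots+\mathcal E_{a_N})\bigr)$$
does not depend on the generic tuple $(a,a_1,\dots,a_N)$. The sequence $e_N$ is nondecreasing with values in $\{0,\dots,n+1\}$. We can therefore choose $M$ with
$$\lfloor\nu\rfloor\le M\le\lfloor\nu\rfloor+n+1,\qquad e_M=e_{M+1}.$$
Put $\rho:=n+1-e_M$.

For a generic tuple $(a,a_1,\dots,a_M)$, consider
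$$\mathcal F_a:=\mathcal E_a\cap(\mathcal E_{a_1}+\dots+\mathcal E_{a_M}).$$
This space depends only on $a$. Indeed, since $e_M=e_{M+1}$, the intersection is unchanged if we add a new generic point and then delete one of the $a_l$. Given two choices of $(a_1,\dots,a_M)$, take a third whose coordinates are algebraically independent over those of both and of $a$. Each of the two can be changed into the third one point at a time.

Let $U$ be the sum of the spaces $\mathcal F_a$ over all generic $a$. For $g\in O(d)$ and $\lambda>0$, the substitution $x\mapsto\lambda gx$ maps $\mathcal E_a$ onto $\mathcal E_{g^{-1}a/\lambda}$. If $g$ and $\lambda$ are rational, genericity is preserved, so $U$ is invariant. Rational orthogonal matrices are dense in $O(d)$. Thus $U$ is invariant under $O(d)$ and all dilations, and it is a sum of some of the summands in (1). Let $\Lambda$ index the remaining summands.

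Write $U=\mathcal F_{b_1}+\dots+\mathcal F_{b_r}$. Choose $a_1,\dots,a_{M+1}$ with coordinates algebraically independent over the field generated by the coordinates of the $b_i$. Then the sum of any $M$ of the spaces $\mathcal E_{a_l}$ contains $U$. For every $l$ we get
$$\mathcal E_{a_l}\cap\Bigl(U+\sum_{k\ne l}\mathcal E_{a_k}\Bigr)=\mathcal E_{a_l}\cap\sum_{k\ne l}\mathcal E_{a_k}=\mathcal F_{a_l}\subset U .$$
So the images of $\mathcal E_{a_1},\dots,\mathcal E_{a_{M+1}}$ in $\mathcal P_n/U$ form a direct sum, and each has dimension $\rho$. Lemma 2 now yields
$$(M+1)\rho\le\dim(\mathcal P_n/U)\le\tau_{n,\rho}\le\nu\rho .$$
Since $M+1>\nu$, we conclude that $\rho=0$ and $U=\mathcal P_n$. This proves (8).

Let $P=\sum_{k=0}^nP_k$, with $P_k$ homogeneous of degree $k$. By (8), there are sums $R_k$ of radial polynomials with centers $a_1,\dots,a_M$ such that $T_nR_k=P_k$. The function
$$\sum_{k=0}^n\delta^{-k}R_k(\delta x)$$
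is a sum of $M$ radial polynomials with centers $a_l/\delta$. It tends to $P$ uniformly on $\mathbb B^d$ as $\delta\to0$. This proves the right inequality in (7).

We turn to the lower estimates. Fix any $1\le\rho\le n+1$, and put $D:=\dim\mathcal P_n$. Let $W$ be the sum of the summands of (1) with $\ell+i\le n-\rho$, so that $\dim W=D-\tau_{n,\rho}$. By Lemma 1, $T_nt_a^j\in W$ for all $a$ and all $j\le n-\rho$. By Lemma 3(i), every element of $L_n(\mathcal R_m)$ has the form
$$w+\sum_{l=1}^m\ \sum_{j=n-\rho+1}^nc_{l,j}\,T_nt_{a_l}^j,\qquad w\in W .$$
Hence $X:=\Pi_n(\mathcal R_m)$ lies in the image of a polynomial map of degree at most $n+1$ in
$$K=D-\tau_{n,\rho}+m(\rho+d)\tag{9}$$
variables. If $K<D$, take $P$ and $s$ from Lemma 4. For every $R\in\mathcal R_m$, Lemma 3(ii) gives
$$s^{-2}\le\|P-\Pi_nR\|_2=\|\Pi_n(P-R)\|_2\le n^C\|P-R\|_1.\tag{10}$$
In particular, $E(P,\mathcal R_m)_q>0$ whenever $m(\rho+d)<\tau_{n,\rho}$. This is the left inequality in (7).

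For $k\le n$ we have $h_k=2k_+^{d-1}/(d-1)!+O(n^{d-2})$. Comparing the sum (2) with an integral, we obtain, uniformly in $\rho$ and with $t=\rho/n$,
$$\begin{aligned}\frac{\tau_{n,\rho}}{\rho}&=\frac{2n^{d-1}}{(d-1)!}\cdot\frac1t\int_0^t\bigl((1-u)_+^{d-1}-(1-2u)_+^{d-1}\bigr)du+O(n^{d-2})\\&=k_d(t)\frac{n^{d-1}}{(d-1)!}+O(n^{d-2}).\end{aligned}\tag{11}$$
On the left of (7), choose $\rho=\lfloor t_dn\rfloor$. On the right, use $n+1=O(n^{d-2})$, which holds because $d\ge3$. The asymptotic formula for $\overline m(n)$ follows. The last assertion of (i) is the triangle inequality.

To prove (ii), take $\rho=\lfloor t_dn\rfloor$ again. By (9) and (11),
$$D-K\ge\varepsilon\kappa_dt_d\frac{n^d}{(d-1)!}-O(n^{d-1}).$$
Thus $D/(D-K)$ is bounded in terms of $d$ and $\varepsilon$ for large $n$, and $s\le n^{C(d,\varepsilon)}$. By (3), $\|P\|_\infty\le n^C$. The assertion follows from (10) after dividing $P$ by this bound.

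For ridge functions, replace $W$ by $\mathcal P_{n-\rho}$ and $T_nt_{a_l}^j$ by $(\omega_l\cdot x)^j$. Choose $t\in(0,1)$ with $(1-(1-t)^d)/(d\,t)>1-\varepsilon/2$, and let $\rho=\lfloor tn\rfloor$. If $m\le(1-\varepsilon)n^{d-1}/(d-1)!$, then
$$D-K=\dim\mathcal P_n-\dim\mathcal P_{n-\rho}-m(\rho+d)\ge\frac{\varepsilon t}{2}\,\frac{n^d}{(d-1)!}-O(n^{d-1}),$$
and the rest of the argument is unchanged. □

*Proof of Theorem 1.* Put $N_m:=\kappa_d^{-1/(d-1)}n_m$, and fix a small $\varepsilon>0$. For large $m$, Theorem 2(i) applies with $n=\lceil(1-\varepsilon)N_m\rceil$. Hence
$$E(\mathcal A^\varphi,\mathcal R_m)_q\le E(\mathcal A^\varphi,\mathcal P_n)_q\le Ce^{-\varphi((1-\varepsilon)N_m)}.$$

Next let $n=\lfloor(1+\varepsilon)N_m\rfloor$, and take $P$ from Theorem 2(ii). The function $f:=e^{-\varphi(n)}P$ belongs to $\mathcal A^\varphi$. Indeed, $E(f,\mathcal P_k)_\infty$ vanishes for $k\ge n$, and it is at most $e^{-\varphi(n)}\le e^{-\varphi(k)}$ for $k<n$. Therefore
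$$E(\mathcal A^\varphi,\mathcal R_m)_q\ge n^{-C(d,\varepsilon)}e^{-\varphi((1+\varepsilon)N_m)}.$$

Since $\sigma>0$, we have $\log t=o(\varphi(t))$. Take logarithms in both estimates, divide by $\varphi(n_m)$, and let first $m\to\infty$ and then $\varepsilon\to0$. This proves the formula for $\mathcal R_m$.

For $\mathcal M_m$, use $N_m=n_m$. The upper estimate comes from the classical inclusion $\mathcal P_n\subset\mathcal M_m$ for $m\ge\binom{n+d-1}{d-1}$ (see [11]). The lower estimate comes from the ridge case of Theorem 2(ii). □

*Proof of Theorem 3.* (i) Let $\mathcal D$ be the space of tuples $(v_1,\dots,v_m)$ in which $v_l$ is a polynomial in $|x-a_l|^2$. Let $\mathcal K\subset\mathcal D$ be the subspace of tuples with sum zero. By Lemma 5, $\mathcal K$ is finite-dimensional, and summation identifies $\mathcal D/\mathcal K$ with the space $V_A$ of all polynomials in $\mathcal R(A)$.

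The Laplacian maps $\mathcal D$ onto itself with an $m$-dimensional kernel, and it preserves $\mathcal K$. The harmonic elements of $V_A$ correspond to $\Delta^{-1}(\mathcal K)/\mathcal K$, which has dimension $(m+\dim\mathcal K)-\dim\mathcal K=m$. In particular, $\mathcal P_n\subset\mathcal R(A)$ requires $m\ge h_n$.

A harmonic polynomial is determined by its values on the sphere. So there is a set $A\subset\mathbb S^{d-1}$ of $h_n$ points that is unisolvent for the harmonic polynomials of degree at most $n$. Put
$$\mathcal U_j:=\bigoplus_{\ell+i\le j}|x|^{2i}\mathcal H_\ell,\qquad\mathcal U_{-1}:=\{0\}.$$
By Lemma 1,
$$\sum_l\gamma_lt_{a_l}^j\equiv\sum_{\ell=0}^jc_{j,\ell,j-\ell}\,|x|^{2(j-\ell)}\sum_Y\Bigl(\sum_l\gamma_lY(a_l)\Bigr)Y(x)\pmod{\mathcal U_{j-1}},$$
where $Y$ runs through the chosen basis of $\mathcal H_\ell$. For $j\le n$, unisolvence allows all the numbers $\sum_l\gamma_lY(a_l)$ to be prescribed. Induction on $j$ gives $\mathcal U_n\subset\mathcal R(A)$, and $\mathcal P_n\subset\mathcal U_n$ by (1).

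(ii) Let $A$ have at most $m$ points. The Laplacian maps $V_A\cap\mathcal P_k$ into $V_A\cap\mathcal P_{k-2}$. By (i), its kernel there has dimension at most $\min\{m,h_k\}$. Hence
$$\dim(V_A\cap\mathcal P_n)\le\sum_{i\ge0}\min\{m,h_{n-2i}\}=\dim\mathcal P_n-\sum_{i\ge0}(h_{n-2i}-m)_+ .$$

For each $k$, consider the tuples $(a_1,\dots,a_m,P)$ in which $P\in\mathcal P_n$ is a combination of the $t_{a_l}^j$ with $j\le k$. They form a semialgebraic set, and the last inequality bounds the dimension of its fibers over $(a_1,\dots,a_m)$. Its projection to $\mathcal P_n$ therefore has dimension at most (see [2])
$$dm+\dim\mathcal P_n-\sum_{i\ge0}(h_{n-2i}-m)_+ .$$

By Lemma 5, $\mathcal P_n\cap\mathcal R_m$ is the union of these countably many projections. If it is not a null set, then with $r:=\lfloor\sqrt n\rfloor$ we must have
$$dm\ge\sum_{i\ge0}(h_{n-2i}-m)_+\ge r\,(h_{n-2r}-m).$$
Thus $m\ge\frac r{r+d}\,h_{n-2r}=(1-O(n^{-1/2}))h_n$, which proves (ii). □

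## References

1. Ådlandsvik B. Joins and higher secant varieties. Math Scand, 1987, 61: 213–222
2. Bochnak J, Coste M, Roy M F. Real Algebraic Geometry. Berlin: Springer, 1998
3. Geuchen P, Salanevich P, Schavemaker O, Voigtlaender F. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453
4. Kellogg O D. On bounded polynomials in several variables. Math Z, 1928, 27: 55–64
5. Konovalov V N, Leviatan D, Maiorov V E. Approximation of Sobolev classes by polynomials and ridge functions. J Approx Theory, 2009, 159: 97–108
6. Lin S B, Cao F L, Xu Z B. The essential rate of approximation for radial function manifold. Sci China Math, 2011, 54: 1985–1994
7. Maiorov V E. On best approximation by ridge functions. J Approx Theory, 1999, 99: 68–94
8. Maiorov V E. On best approximation of classes by radial functions. J Approx Theory, 2003, 120: 36–70
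9. Maiorov V E. On lower bounds in radial basis approximation. Adv Comput Math, 2005, 22: 103–113
10. Pereira J V, Pirio L. An Invitation to Web Geometry. Cham: Springer, 2015
11. Pinkus A. Ridge Functions. Cambridge: Cambridge Univ Press, 2015
12. Stein E M, Weiss G. Introduction to Fourier Analysis on Euclidean Spaces. Princeton: Princeton Univ Press, 1971
13. Taveira Blomenhofer A, Casarotti A. Nondefectivity of invariant secant varieties. arXiv:2312.12335
14. Vitushkin A G, Henkin G M. Linear superpositions of functions. Russian Math Surveys, 1967, 22: 77–125
15. Watson G N. A Treatise on the Theory of Bessel Functions, 2nd ed. Cambridge: Cambridge Univ Press, 1944
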